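\documentclass[aps,pra,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\CS}{{\cal S}}
\newcommand{\CH}{{\cal H}}
\newcommand{\CP}{{\cal P}}
\newcommand{\Dopt}{\Delta_{\rm opt}}
\newcommand{\Dsep}{\Delta_{\rm sep}}

\begin{document}
\title{Optimal estimation of an observable's expectation value for mixed states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the least mean squared error with which an expectation value can be estimated from $N$ copies of a $d$-dimensional state, for every unitary invariant ensemble of mixed states. One projective measurement is optimal for all such ensembles. A separable measurement is optimal if and only if the moments of the ensemble up to order $N+1$ have the Wishart form. For every other ensemble with a regular density, including the Bures ensemble for $d\ge3$, the price of separability is exactly of order $1/N^2$. Joint measurement never lowers the error by a factor greater than $1+N/d$, and this factor is asymptotically attained.
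\end{abstract}

\maketitle

\section{Introduction}
Finding the expectation value $\tr\rho\Omega$ of an observable $\Omega$ from $N$ copies of an unknown state $\rho$ is among the most common tasks in quantum experiments. The usual procedure is to measure $\Omega$ on each copy. One could also measure the copies jointly. When does this help, and by how much?

D'Ariano, Giovannetti, and Perinotti \cite{DGP} proved that it does not help if the estimate must be unbiased. Hayashi, Horibe, and Hashimoto \cite{HHH} dropped this condition and minimized the squared error averaged over uniformly distributed pure states in dimension $d$. They found that one should still measure $\Omega$ on each copy. With outcomes $\Omega_{i_n}$, the best estimate and its error are
\begin{equation}
\omega=\frac{\tr\Omega+\sum_n\Omega_{i_n}}{N+d},\qquad
\Dopt=\frac{d\tr\Omega^2-(\tr\Omega)^2}{d(d+1)(N+d)}.
\label{pure}
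\end{equation}
They also treated one copy of a mixed qubit, and left general mixed ensembles open.

Marvian and Spekkens \cite{MS} extended the optimality of this measurement to other cost functions and to other pure-state ensembles sharing the symmetry of $\Omega$. They cover certain problems with mixed states too, but their duality fails outside the symmetric and antisymmetric subspaces, and their condition for optimality is a sufficient one. For general mixed states, joint measurement is known to bring no gain at order $1/N$ \cite{SYH}. Exact finite-$N$ results for invariant mixed ensembles exist for other tasks, such as estimating a whole qubit state \cite{Bagan} or a function of the spectrum \cite{Lahiry}.

A small example shows that mixing changes the answer. Let a qubit be, with equal probabilities, completely mixed or in a uniformly random pure state, and take $\Omega=\sigma_z$ and $N=3$. The best use of three measurements of $\sigma_z$ gives the error $77/750$. However, the total spin can be measured together with $\sum_n\sigma_z(n)$. If it is $1/2$, the state cannot be pure, and the expectation value is certainly zero. This information lowers the error to $75/750$.

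In this paper we solve the problem for all $d$, $N$, $\Omega$, and all unitary invariant ensembles. Section II gives the minimum error, Eq.~(\ref{main}), and an optimal measurement that does not depend on the ensemble. Section III gives a necessary and sufficient condition, Eq.~(\ref{criterion}), for a separable measurement to be optimal. Section IV determines the order of the loss for large $N$, Eq.~(\ref{gap}), and Sec.~V its largest possible size, Eqs.~(\ref{upper}) and (\ref{sharp}).

\section{Optimal estimation}
Let $\CH$ have dimension $d\ge2$. Let $\Omega=\sum_i\Omega_i\ket i\bra i$ be Hermitian and not a multiple of the identity. The state $\rho$ is drawn from any probability distribution invariant under $\rho\mapsto U\rho U^\dagger$, with average $\av{\cdots}$. A positive-operator-valued measure (POVM) $\{E_a\}$ on $\CH^{\otimes N}$ with estimates $\omega_a$ has the error
\begin{equation}
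\Delta=\Big\langle\sum_a\tr[E_a\rho^{\otimes N}](\omega_a-\theta)^2\Big\rangle,\qquad \theta=\tr\rho\Omega .
\end{equation}
We write $B(n)$ for an operator $B$ acting on copy $n$, and put
\begin{equation}
\Gamma_n=\av{\rho^{\otimes n}},\quad L(B)=\sum_{n=1}^NB(n),\quad J_n=\sum_{m<n}(m\,n),\quad
\kappa=\frac{d\tr\Omega^2-(\tr\Omega)^2}{d(d^2-1)},
\end{equation}
where $(m\,n)$ exchanges two copies.

We use the following standard facts \cite{FH,OV}. Under unitaries and permutations, $\CH^{\otimes n}=\bigoplus_\lambda V_\lambda\otimes[\lambda]$, where $\lambda$ runs over Young diagrams with $n$ boxes and at most $d$ rows. Let $P_\lambda$ be the projectors, $D_\lambda=\dim V_\lambda$, and $f_\lambda=\dim[\lambda]$. For diagrams with $N$ and $N+1$ boxes, $(P_\lambda\otimes1)P_\nu$ vanishes unless $\nu$ is $\lambda$ with one box added, written $\nu=\lambda+\square$. In that case it is a projector of rank $f_\lambda D_\nu$. On its range $J_{N+1}$ equals the content $c(\nu/\lambda)$, the column number minus the row number of the added box.

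By invariance,
\begin{equation}
\Gamma_n=\sum_\lambda g_\lambda P_\lambda,\qquad g_\lambda=\av{s_\lambda(\rho)}/D_\lambda ,
\end{equation}
where $s_\lambda(\rho)$ is the Schur polynomial of the eigenvalues. Let $k$ be the largest rank that $\rho$ takes with positive probability. Then $g_\lambda>0$ exactly when $\lambda$ has at most $k$ rows. We denote the support projector of $\Gamma_N$ by $\Pi$, and take inverses on the support.

For any operator $B$ on $\CH$, define
\begin{equation}
\hat B=\Gamma_N^{-1}\av{\rho^{\otimes N}\tr\rho B}=\tr_{N+1}[KB(N+1)],\qquad K=(\Gamma_N^{-1}\otimes1)\Gamma_{N+1}.
\label{hat}
\end{equation}
The average in this formula commutes with permutations, hence with $\Gamma_N$. So $\hat B$ is Hermitian if $B$ is. The map $B\mapsto\hat B$ is covariant under unitaries, which gives
\begin{equation}
[L(A),\hat B]=\widehat{[A,B]}.
\label{cov}
\end{equation}
Completing the square, as in Refs.~\cite{Personick,HHH}, we have
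\begin{align}
\Delta&=\sum_a\tr[E_a(\omega_a-\hat\Omega)\Gamma_N(\omega_a-\hat\Omega)]+Q(\Omega),\label{square}\\
Q(B)&=\av{(\tr\rho B)^2}-\tr\Gamma_N\hat B^2=\big\langle\tr[\rho^{\otimes N}(\hat B-\tr\rho B)^2]\big\rangle.\label{Q}
\end{align}
The sum in Eq.~(\ref{square}) is nonnegative, and it vanishes if one measures $\hat\Omega$ and reports the outcome. Hence $\Dopt=Q(\Omega)$.

The quadratic form $Q$ is unchanged by unitary conjugation and by adding a multiple of the identity. On traceless Hermitian $B$ it is therefore proportional to $\tr B^2$. So $Q(\Omega)=\kappa\sum_\mu Q(F_\mu)$ for an orthonormal basis $\{F_\mu\}$ of Hermitian operators. Now $\sum_\mu(\tr\rho F_\mu)^2=\tr\rho^2$ and $K=\sum_\mu\hat F_\mu\otimes F_\mu$, so that
\begin{equation}
Q(\Omega)=\kappa\left(\av{\tr\rho^2}-\tr[(\Gamma_N\otimes1)K^2]\right).
\end{equation}
The trace is evaluated by noting that $K=g_\nu/g_\lambda$ on the range of $(P_\lambda\otimes1)P_\nu$.

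Although $\hat\Omega$ depends on the ensemble, the measurement need not. At most $d$ boxes can be added to $\lambda$, and their contents are distinct. For $g_\lambda>0$ we can thus choose real numbers $b_{\lambda r}$ with $\sum_{r=0}^{d-1}b_{\lambda r}c(\nu/\lambda)^r=g_\nu/g_\lambda$ for all $\nu=\lambda+\square$. Then
\begin{equation}
\hat\Omega=\sum_{\lambda:\,g_\lambda>0}P_\lambda\sum_{r=0}^{d-1}b_{\lambda r}T_r,\qquad T_r=\tr_{N+1}[J_{N+1}^r\Omega(N+1)].
\end{equation}
The $T_r$ are Hermitian and commute with the $P_\lambda$. They also commute with each other, by the transfer-matrix argument familiar from Yangians \cite{Molev}, which we reproduce.

Introduce two auxiliary copies $p,q$. Put $J_p=\sum_{n\le N}(n\,p)$, $J_q=\sum_{n\le N}(n\,q)$, and $P=(p\,q)$. From $[J_p,J_q+P]=0$ we get $[J_p,J_q]=P(J_p-J_q)$, and therefore
\begin{equation}
R\,(u-J_p)(v-J_q)=(v-J_q)(u-J_p)\,R,\qquad R=u-v-P .
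\end{equation}
For large $u,v$ with $u-v\ne\pm1$, the resolvents $G_p=(u-J_p)^{-1}$ and $G_q=(v-J_q)^{-1}$ obey $G_pG_q=RG_qG_pR^{-1}$. Multiply by $\Omega(p)\Omega(q)$ and trace over $p,q$. The operator $R$ acts only on these two copies and commutes with $\Omega(p)\Omega(q)$, so it cancels. Hence $\sum_rT_ru^{-r-1}$ commutes with $\sum_rT_rv^{-r-1}$, and all the $T_r$ commute.

We have arrived at the first result. {\it For every unitary invariant ensemble, the minimum error is
\begin{equation}
\Dopt=\frac{d\tr\Omega^2-(\tr\Omega)^2}{d(d^2-1)}
\Bigg(\av{\tr\rho^2}-\sum_{\substack{|\lambda|=N\\ g_\lambda>0}}\ \sum_{\nu=\lambda+\square}f_\lambda D_\nu\frac{g_\nu^2}{g_\lambda}\Bigg).
\label{main}
\end{equation}
It is attained by the simultaneous projective measurement of $\lambda,T_1,\dots,T_{d-1}$, which is the same for all ensembles. For outcomes $\lambda,t_1,\dots,t_{d-1}$ the estimate is $\sum_rb_{\lambda r}t_r$, with $t_0=\tr\Omega$.}

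For pure states $\Gamma_n=\CS_n/d_n$, where $\CS_n$ projects onto the symmetric subspace and $d_n=\binom{n+d-1}{d-1}$. The double sum is then $d_N/d_{N+1}=(N+1)/(N+d)$, and the error (\ref{pure}) follows. In the example of Sec.~I, the double sum is $3/5$ and $\Dopt=\frac23(\frac34-\frac35)=\frac1{10}$.

\section{Estimation with the separability condition}
A POVM is separable if its elements are nonnegative combinations of projectors onto product vectors. This includes every adaptive sequence of measurements on single copies. Let $\Dsep$ be the infimum of the error in this class.

The infimum is attained. Indeed, the estimates may be confined between the extreme eigenvalues of $\Omega$, and $\Delta$ is an affine function of $\sum_a(E_a,\omega_aE_a,\omega_a^2E_a)$. These triples, divided by $d^N$, form a closed slice of the convex hull of the compact set of triples $(P,\omega P,\omega^2P)$, with $P$ a pure product state. By Carath\'eodory's theorem, finitely many rank-one product elements suffice.

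Define $\alpha\in[1,\infty]$ by the mean purity, and introduce the {\it Wishart moments} $\Gamma_n^{(\alpha)}$:
\begin{equation}
\av{\tr\rho^2}=\frac{d+\alpha}{d\alpha+1},\qquad
\Gamma_n^{(\alpha)}=\prod_{m=1}^n\frac{\alpha+J_m}{d\alpha+m-1}.
\label{alpha}
\end{equation}
Formulas at $\alpha=\infty$ are read as limits. Since $\Gamma_2$ is a combination of $1$ and $J_2$, we always have $\Gamma_2=\Gamma_2^{(\alpha)}$.

Suppose first that $\Gamma_{N+1}=\Gamma^{(\alpha)}_{N+1}$. A partial trace gives $\Gamma_N=\Gamma_N^{(\alpha)}$, and Eq.~(\ref{hat}) gives $\hat\Omega=\Pi\,(\alpha\tr\Omega+L(\Omega))/(N+d\alpha)$. By Eqs.~(\ref{square}) and (\ref{Q}), measuring $\Omega$ on each copy is optimal, with
\begin{equation}
\omega=\frac{\alpha\tr\Omega+\sum_n\Omega_{i_n}}{N+d\alpha},\qquad
\Dopt=\frac{\alpha\,[d\tr\Omega^2-(\tr\Omega)^2]}{d(d\alpha+1)(N+d\alpha)}.
\label{linear}
\end{equation}

We now prove the converse under a hypothesis weaker than separability. Suppose that an optimal POVM satisfies $E_a^T\ge0$ for all $a$, where $T$ transposes only the first copy, in the basis $\{\ket i\}$. A shift of $\Omega$ merely shifts the estimates, so in all the remaining derivations we take $\tr\Omega=0$.

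The first step is to show that $\hat\Omega$ is diagonal on suitable subspaces. Let ${\cal K}$ be the $N$th tensor power of the span of any $k$ of the vectors $\ket i$. It lies in the range of $\Pi$. It is invariant under $\hat\Omega$, because $\hat\Omega$ conserves the occupation numbers $L(\ket i\bra i)$ by Eq.~(\ref{cov}). Optimality in Eq.~(\ref{square}) means $\Pi(\omega_a-\hat\Omega)E_a=0$. Thus the compression of $E_a$ to ${\cal K}$ is supported where $\hat\Omega=\omega_a$. By completeness, every spectral projector $P$ of $\hat\Omega$ on ${\cal K}$ is a sum of such compressions, and so is $1-P$.

It follows that $0\le P^T\le1$. Since $\tr(P^T)^2=\tr P^2=\tr P^T$, the operator $P^T$ is a projector too. Write $P=\sum_{ij}\ket i\bra j\otimes P_{ij}$. The diagonal blocks of $P^2$ and $(P^T)^2$ both equal $P_{ii}$, whence
\begin{equation}
\sum_{j\ne i}(P_{ij}^\dagger P_{ij}-P_{ij}P_{ij}^\dagger)=0 .
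\label{blocks}
\end{equation}
Let $M_i$ count the occupation of level $i$ in copies $2,\dots,N$. Conservation of the total occupation gives $[P_{ij},M_i]=P_{ij}$ for $j\ne i$. Multiplying Eq.~(\ref{blocks}) by $M_i$ and taking the trace, we find $\sum_{j\neq i}\tr P_{ij}^\dagger P_{ij}=0$. So $P$ is diagonal in the first copy, and by permutation symmetry in every copy. Consequently $\hat\Omega$ acts as a number $F({\bf n})$ on the space with occupations ${\bf n}=(n_1,\dots,n_d)$, whenever at most $k$ of the $n_i$ are nonzero.

The second step is to show that $F$ is linear. For $A=\ket i\bra j$ with $i\ne j$ we have $[A,[A,\Omega]]=0$, and hence $[L(A),[L(A),\hat\Omega]]=0$. Let $n_i,n_j\ge1$, and apply this identity to a product basis vector with occupations ${\bf n}-{\bf e}_i+{\bf e}_j$. As $L(A)^2$ does not annihilate that vector,
\begin{equation}
F({\bf n}-{\bf e}_i+{\bf e}_j)-2F({\bf n})+F({\bf n}+{\bf e}_i-{\bf e}_j)=0 .
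\end{equation}
So $F$ is affine on the lattice segment through ${\bf n}$ in the direction ${\bf e}_i-{\bf e}_j$. The end points have fewer occupied levels, and induction gives $F({\bf n})=\sum_in_iF(N{\bf e}_i)/N$. By covariance, the expectation of $\hat B$ in $\ket i^{\otimes N}$ is $aN\bra iB\ket i$ for all traceless $B$, with one real constant $a$. Therefore $F({\bf n})=a\sum_in_i\Omega_i$.

The third step extends this to the range of $\Pi$. For traceless $B$ put $Z(B)=\hat B-aL(B)$, which is again covariant. Let $V\simeq V_\lambda$ be an irreducible subspace in the range of $\Pi$, with highest weight vector $\ket v$. Each $Z(B)$ commutes with permutations, so it is a linear combination of operators $U^{\otimes N}$ and preserves $V$.

We have shown that $Z(\Omega)$ annihilates every vector with at most $k$ occupied levels. By covariance, the same holds when the $\Omega_i$ are rearranged, and these rearrangements span the traceless diagonal matrices. The vector $\ket v$ has occupations $\lambda$, and off-diagonal matrix units change occupations. Hence $\bra vZ(B)\ket v=0$ for all traceless $B$. If $A_1,\dots,A_r$ are raising matrices, then $L(A_s)\ket v=0$, and so
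\begin{equation}
\bra vL(A_1)\cdots L(A_r)Z(B)\ket v=\bra vZ([A_1,\dots[A_r,B]\dots])\ket v=0 .
\end{equation}
The bras $\bra vL(A_1)\cdots L(A_r)$ span the dual of $V$, so $Z(B)\ket v=0$. The common kernel of the $Z(B)$ is invariant under $U^{\otimes N}$, and thus contains $V$.

Since $\hat 1=\Pi$, we now have $\hat B=\Pi\,(aL(B)+b\tr B)$ for all $B$, where $aN+bd=1$. This is the case $n=N$ of
\begin{equation}
(an+bd)\,\Gamma_{n+1}=(aJ_{n+1}+b)(\Gamma_n\otimes1).
\label{rec}
\end{equation}
Tracing out copy $n$ turns the right-hand side into $(aJ_n+b)(\Gamma_{n-1}\otimes1)+a\Gamma_n$. Hence Eq.~(\ref{rec}) descends from $n$ to $n-1$, and holds for all $n\le N$. At $n=1$ it shows that $b/a=\alpha$. Iteration gives $\Gamma_{N+1}=\Gamma_{N+1}^{(\alpha)}$.

This proves the second result. {\it For every $N$, every nonscalar $\Omega$, and every unitary invariant ensemble,
\begin{equation}
\Dsep=\Dopt\quad\Longleftrightarrow\quad\av{\rho^{\otimes(N+1)}}=\Gamma_{N+1}^{(\alpha)}.
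\label{criterion}
\end{equation}
If the condition holds, measuring $\Omega$ on each copy with the estimate (\ref{linear}) is optimal. If it fails, no POVM that stays positive under transposition of one copy is optimal.}

The condition holds for all $N$ in three cases, which we call Wishart ensembles. The first is the partial trace of a uniform pure state on $\CH\otimes\mathbb C^\alpha$, for integer $\alpha$ \cite{ZS}. Here Eq.~(\ref{linear}) also follows from Eq.~(\ref{pure}) by purification. The second is the density proportional to $(\det\rho)^{\alpha-d}$, for real $\alpha>d-1$. The third is the single state $\rho=1/d$, with $\alpha=\infty$. In the first two cases $\rho=X/\tr X$ for a complex Wishart matrix $X$, whose trace is gamma distributed with shape $d\alpha$ and independent of $\rho$. The moments then follow from the known formula $\av{X^{\otimes n}}=\sum_\pi\alpha^{{\rm cycles}(\pi)}\pi=\prod_m(\alpha+J_m)$ \cite{GLM}.

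There are no other cases. The moments determine the ensemble, and for noninteger $\alpha<d-1$ the operator $\Gamma_n^{(\alpha)}$ with $n=\lceil\alpha\rceil+1\le d$ is negative on the antisymmetric subspace.

As an example, take the Bures ensemble. Its density is proportional to $(\det\rho)^{-1/2}\prod_{i<j}(x_i+x_j)^{-1}$, where $x_i$ are the eigenvalues of $\rho$. Its first moments are \cite{OSZ}
\begin{equation}
\av{\tr\rho^2}=\frac{5d^2+1}{2d(d^2+2)},\qquad\av{\tr\rho^3}=\frac{8d^2+7}{(d^2+2)(d^2+4)}.
\end{equation}
For $d=2$ it is the Wishart ensemble with $\alpha=3/2$. In general $\alpha=(2d^2+1)/3d$, and the third moment exceeds its Wishart value by
\begin{equation}
\av{\tr\rho^3}-\frac{d^2+3d\alpha+\alpha^2+1}{(d\alpha+1)(d\alpha+2)}=\frac{(d^2-1)^2(d^2-4)}{2d^2(d^2+2)(d^2+4)(2d^2+7)}.
\end{equation}
So joint measurement gains nothing for Bures qubits, but is strictly better for all $d\ge3$ and $N\ge2$.

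\section{Estimation with many copies}
We next fix the ensemble and $\Omega$, and let $N$ grow. Write the distribution as
\begin{equation}
e^{\varphi(\rho)}(\det\rho)^{-d}\,d\rho ,
\end{equation}
with $d\rho$ the flat measure, and extend $\varphi$ to positive definite matrices by $\varphi(t\rho)=\varphi(\rho)$. We call the ensemble {\it regular} if it has this form with $\varphi$ smooth on positive definite matrices and $H(\rho)=\rho\nabla\varphi(\rho)$ bounded. By invariance, $H$ is Hermitian, covariant, and commutes with $\rho$. By homogeneity it is traceless. The Bures ensemble is regular, since $H$ then has eigenvalues $d-\frac12-\sum_{j\ne i}x_i/(x_i+x_j)-\frac12d^2x_i$.

Put $h(\rho)=\tr\Omega H(\rho)$. We integrate by parts in the manner of Stein \cite{Stein}. The measure $(\det X)^{-d}dX$ on positive definite matrices is invariant under $X\mapsto AXA^\dagger$. Hence $(\det\rho)^{-d}d\rho$ is invariant under the flow $\rho_s=e^{s\Omega/2}\rho e^{s\Omega/2}/\tr(e^{s\Omega}\rho)$. Along this flow $d\varphi(\rho_s)/ds=h(\rho_s)$ is bounded. We may therefore differentiate the constant $\int\rho_s^{\otimes N}e^{\varphi(\rho_s)}(\det\rho)^{-d}d\rho$ under the integral. The result is $L(\Omega)\Gamma_N+\av{(h-N\theta)\rho^{\otimes N}}=0$, that is,
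\begin{equation}
N\hat\Omega=L(\Omega)+Y,\qquad Y=\Gamma_N^{-1}\av{h\,\rho^{\otimes N}}.
\label{stein}
\end{equation}

Equation (\ref{square}), with $h$ in place of $\theta$, shows that
\begin{equation}
\eta_N=\av{h^2}-\tr\Gamma_NY^2=\av{\tr[\rho^{\otimes N}(Y-h)^2]}
\end{equation}
is the least error in estimating $h$. As $h$ is bounded and continuous on full-rank states, any consistent tomography scheme shows that $\eta_N\to0$. The sample average has the error $\Delta_{\rm av}=\kappa(d-\av{\tr\rho^2})/N$. By Eqs.~(\ref{square}) and (\ref{stein}), $\Delta_{\rm av}-\Dopt=\tr\Gamma_NY^2/N^2$. Since $\av{h^2}=\kappa\av{\tr H^2}$, we obtain
\begin{equation}
\Dopt=\frac{\kappa(d-\av{\tr\rho^2})}{N}-\frac{\kappa\av{\tr H^2}-\eta_N}{N^2},\qquad 0\le\eta_N\to0.
\label{expansion}
\end{equation}

Can a separable measurement reach the second term? Suppose that $N^2(\Dsep-\Dopt)\to0$ along a subsequence. Let $E_a=w_a\ket{\Psi_a}\bra{\Psi_a}$ attain $\Dsep$, where $\Psi_a=\psi_1\otimes\dots\otimes\psi_N$ with unit vectors depending on $a$. Define
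\begin{equation}
r_N(\rho)=\sum_aw_a\big\|(\sqrt\rho)^{\otimes N}\big(L(\Omega)+h(\rho)-N\omega_a\big)\Psi_a\big\|^2 .
\end{equation}
Equations (\ref{square}) and (\ref{stein}) give $\av{r_N}\le2N^2(\Dsep-\Dopt)+2\eta_N\to0$. Along a further subsequence, $r_N(\rho)\to0$ for almost every $\rho$. Call such full-rank states good.

For each outcome put $m_n=\bra{\psi_n}\Omega\ket{\psi_n}$, $\chi_n=(\Omega-m_n)\psi_n$, and
\begin{equation}
W_n(\rho)=\frac{\bra{\psi_n}\rho\ket{\chi_n}}{\bra{\psi_n}\rho\ket{\psi_n}},\qquad
t_a=\sum_n\|\chi_n\|^2,\qquad
G_a(\rho)=\sum_n\big(m_n+W_n(\rho)\big)+h(\rho)-N\omega_a .
\end{equation}
The vector $(L(\Omega)+h-N\omega_a)\Psi_a$ is $G_a\Psi_a$ plus $N$ terms, in which one factor $\psi_n$ is replaced by $\chi_n-W_n\psi_n$. These $N+1$ vectors are orthogonal in the inner product defined by $\rho^{\otimes N}$. Also $\|\chi_n-W_n\psi_n\|\ge\|\chi_n\|$, because $\chi_n\perp\psi_n$. With $\mathbb E_\rho$ the mean over outcomes and $x_{\min}$ the least eigenvalue of $\rho$, it follows that
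\begin{equation}
r_N(\rho)\ge\mathbb E_\rho\big[\,|G_a(\rho)|^2+x_{\min}t_a\big].
\label{weak}
\end{equation}

Take $D=i[\Omega,A]$ with $A$ Hermitian, such that $\rho$ and $\rho\pm D$ are good. Then $|\bra{\psi_n}D\ket{\psi_n}|\le2\|A\|\,\|\chi_n\|$. Let $s_n=\bra{\psi_n}D\ket{\psi_n}/\bra{\psi_n}\rho\ket{\psi_n}$. As in Gill and Massar \cite{GM}, completeness gives $\mathbb E_\rho s_ns_{n'}=(\tr D)^2=0$ for $n\ne n'$. Hence
\begin{equation}
\mathbb E_\rho\Big(\sum_ns_n\Big)^2=\mathbb E_\rho\sum_ns_n^2=O(\mathbb E_\rho t_a)\to0 .
\end{equation}
The likelihood ratios $\prod_n(1\pm s_n)$ of $\rho\pm D$ to $\rho$ thus tend to 1 in probability under $\rho$. So events of vanishing probability under $\rho\pm D$ have vanishing probability under $\rho$. By Eq.~(\ref{weak}), all of $t_a$, $G_a(\rho)$, and $G_a(\rho\pm D)$ tend to zero in probability under $\rho$.

The function $W_n(\rho+zD)$ has the form $(A_0+zA_1)/(B_0+zB_1)$. Here $A_0,A_1,B_1$ are $O(\|\chi_n\|)$, and the denominator is bounded below for $-1\le z\le1$. Its second derivative is therefore $O(\|\chi_n\|^2)$, and
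\begin{equation}
G_a(\rho+D)+G_a(\rho-D)-2G_a(\rho)=h(\rho+D)+h(\rho-D)-2h(\rho)+O(t_a),
\end{equation}
uniformly in $N$ and $a$. The second difference of $h$ is not random, so it must vanish. By Fubini's theorem and continuity, it vanishes whenever $\rho\pm D>0$.

Let $\CP$ delete the matrix elements between different eigenspaces of $\Omega$. Its kernel consists of the directions $D$ just considered, so $h$ is affine on each fiber of $\CP$. Moreover $h$ is invariant under unitaries commuting with $\Omega$, and $\CP\rho$ is an average of conjugates of $\rho$ by such unitaries. Therefore
\begin{equation}
h(\rho)=h(\CP\rho).
\label{pinch}
\end{equation}

It remains to solve Eq.~(\ref{pinch}). For $\rho={\rm diag}(x)$, with $x$ in the open simplex, $H$ is diagonal with entries $H_i(x)=x_i\partial_i\varphi$, and $\sum_iH_i=0$. By covariance, Eq.~(\ref{pinch}) holds for each rearrangement $\Omega'$ of $\Omega$, with its own $h$ and $\CP$. Suppose $\Omega_i'\ne\Omega_j'$, and rotate ${\rm diag}(x)$ through an angle $\vartheta$ in the $(i,j)$ plane. Both $\CP\rho$ and $h(\rho)$ then interpolate, linearly in $\sin^2\vartheta$, between their values at $x$ and at $x$ with $x_i,x_j$ exchanged. Thus
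\begin{equation}
\sum_l\Omega_l'H_l\ \text{ is affine along }{\bf e}_i-{\bf e}_j\text{ whenever }\Omega_i'\ne\Omega_j'.
\label{affine}
\end{equation}
We claim that $H_i=c\,(x_i-1/d)$ for a constant $c$, and distinguish two cases.

Suppose that $\Omega$ has an eigenvalue of multiplicity $d-1$, or that $d=3$. Then $H_1$ is affine along every ${\bf e}_1-{\bf e}_j$. Indeed, either the sum in (\ref{affine}) can be made proportional to $H_1$, or all rearrangements are allowed and span the traceless diagonal matrices. So $H_1$ is a symmetric multiaffine polynomial $\sum_{r<d}c_r\varepsilon_r(x_2,\dots,x_d)$, where the $\varepsilon_r$ are elementary symmetric polynomials. We get $0=\sum_iH_i=\sum_r(d-r)c_r\varepsilon_r(x)$. On the simplex $1,\varepsilon_2,\dots,\varepsilon_{d-1}$ are linearly independent. Hence $c_r=0$ for $r\ge2$, and the claim follows.

Otherwise $d\ge4$, and for any distinct $i,j,p,q$ we can arrange $\Omega'_i\ne\Omega'_j$ and $\Omega_p'\ne\Omega_q'$. Exchange $\Omega'_p$ with $\Omega'_q$ in (\ref{affine}) and subtract. This shows that $H_p-H_q$ is affine along ${\bf e}_p-{\bf e}_q$, where it is odd under $x_p\leftrightarrow x_q$. It is also affine along ${\bf e}_i-{\bf e}_j$, where it is even under $x_i\leftrightarrow x_j$ and hence constant. So
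\begin{equation}
H_p-H_q=(x_p-x_q)\,C(x_p+x_q)
\end{equation}
for one function $C$. The cyclic sum over three indices says that the graph of $C$ has collinear points above $x_1+x_2$, $x_2+x_3$, and $x_3+x_1$. These three numbers can locally be varied independently, so $C(s)=c+c's$. Hence $H_i=cx_i+c'x_i^2-(c+c'\sum_jx_j^2)/d$. The form $d\varphi=\sum_iH_i\,dx_i/x_i$ is closed on the simplex, which requires
\begin{equation}
c'\,d\Big(\sum_ix_i^2\Big)\wedge d\Big(\sum_i\ln x_i\Big)=0
\end{equation}
there. The vectors $(1)$, $(x_i)$, and $(1/x_i)$ are generically independent, so $c'=0$. This proves the claim.

Integrating $H=c(\rho-1/d)$ gives $\varphi=-(c/d)\ln\det\rho+{\rm const}$ on states, which is a Wishart ensemble. Together with $\Dsep\le\Delta_{\rm av}$, this proves the third result. {\it Every regular ensemble satisfies Eq.~(\ref{expansion}). If it is not a Wishart ensemble, then for every nonscalar $\Omega$ there is a constant $c_0>0$ such that, for all large $N$,}
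\begin{equation}
\frac{c_0}{N^2}\le\Dsep-\Dopt\le\frac{\kappa\av{\tr H^2}}{N^2}.
\label{gap}
\end{equation}

\section{Largest advantage of joint measurement}
We return to arbitrary invariant ensembles. Put $\rho_0=\rho-1/d$ and $v=\tr\rho_0^2$. Without any measurement the least error is $\Delta_0=\av{\theta^2}=\kappa\av v$. We first bound $\Dopt/\Delta_0$ by an argument of Cram\'er--Rao type.

Let $\{F_\mu\}$ now be an orthonormal basis of traceless Hermitian operators. Fix $\rho$ with $v>0$. Put $M=\sum_\mu\tr[\rho^{\otimes N}\hat F_\mu]F_\mu$ and $\tr M\rho_0=tv$. Let ${\cal V}$ be the sum of the variances of the $\hat F_\mu$ in the state $\rho^{\otimes N}$. The contribution of $\rho$ to $\sum_\mu Q(F_\mu)$ is
\begin{equation}
{\cal V}+\tr(M-\rho_0)^2\ge{\cal V}+(1-t)^2v .
\label{biasvar}
\end{equation}
For $A_\mu=i[\rho,F_\mu]$ we have $\sum_\mu[A_\mu,F_\mu]=2id\rho_0$. By Eq.~(\ref{cov}), $\sum_\mu[L(A_\mu),\hat F_\mu]$ has expectation $2idtv$. The variances of the $L(A_\mu)$ add up to
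\begin{equation}
N\sum_{i<j}(x_i+x_j)(x_i-x_j)^2\le N\sum_{i<j}(x_i-x_j)^2=Ndv .
\end{equation}
Robertson's uncertainty relation and the Cauchy--Schwarz inequality give ${\cal V}\ge dt^2v/N$. Minimizing over $t$, we see that (\ref{biasvar}) is at least $vd/(N+d)$. Thus {\it every unitary invariant ensemble satisfies}
\begin{equation}
\Dopt\le\Dsep\le\Delta_0\le\Big(1+\frac Nd\Big)\Dopt .
\label{upper}
\end{equation}

For pure states the last inequality is an equality, but $\Dsep=\Dopt$. We now give an ensemble for which the last two inequalities are both nearly tight. Let $N=2m\ge100d$. Take $\rho$ to be a uniform pure state with probability $\epsilon$, and $1/d$ otherwise. Fix $\epsilon$ by $(1-\epsilon)d^{-N}=\epsilon/(Nd_N)$. Then $\Gamma_N=\epsilon(\CS_N+1/N)/d_N$, so $\hat\Omega$ is its pure-state value divided by $1+1/N$. This gives
\begin{equation}
\Dopt=\Delta_0\Big(1-\frac{N}{(N+d)(1+1/N)}\Big)\le\frac{d+1}{N+d}\,\Delta_0 .
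\label{jointex}
\end{equation}

Let $T$ now transpose the last $m$ copies, and consider any POVM with $E_a^T\ge0$. In the pure-state ensemble, let $q_a=\tr[E_a\CS_N]/d_N$ be the probability of outcome $a$, and $\theta_a$ the conditional mean of $\theta$. Put $y_a=\tr[E_a\CS_N]/\tr E_a$. Optimizing the estimates gives
\begin{equation}
\Delta_0-\Delta\le\epsilon\sum_aq_a\theta_a^2\,\frac{Ny_a}{1+Ny_a}.
\end{equation}
For pure states the mean of $\theta^2$ is $\tr\Omega^2/[d(d+1)]=\Delta_0/\epsilon$. The mean of $\theta^4$ is
\begin{equation}
\frac{3(\tr\Omega^2)^2+6\tr\Omega^4}{d(d+1)(d+2)(d+3)}\le9(\Delta_0/\epsilon)^2 ,
\end{equation}
and it bounds $\sum_aq_a\theta_a^4$. The operator $\sigma=\CS_N^T$ is positive, and $y_a=\tr[E_a^T\sigma]/\tr E_a^T$. Jensen's inequality therefore gives $\sum_aq_a\sqrt{y_a}\le\tr\sigma^{3/2}/d_N$. Using the Cauchy--Schwarz inequality and $[z/(1+z)]^2\le\sqrt z$, we find
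\begin{equation}
\Delta_0-\Delta\le3\Delta_0\Big(\sqrt N\,\frac{\tr\sigma^{3/2}}{d_N}\Big)^{1/2}.
\label{gain}
\end{equation}

The operator $\sigma/d_N$ is the uniform mixture of the vectors $\phi^{\otimes m}\otimes\bar\phi^{\otimes m}$. Its nonzero spectrum is thus that of the integral kernel $|\langle\phi|\phi'\rangle|^{2m}$, the Berezin transform \cite{Berezin}. The functions on projective space decompose into inequivalent irreducible spaces labeled by $l\ge0$. The $l$th has dimension at most $d_l^2$ and contains $(\langle1|\phi\rangle\langle\phi|2\rangle)^l$.

The kernel maps this function to the matrix element of $\CS_{m+l}/d_{m+l}$ between $\phi^{\otimes m}\otimes\ket1^{\otimes l}$ and $\phi^{\otimes m}\otimes\ket2^{\otimes l}$. Exactly $m!^2/(m-l)!$ permutations contribute if $l\le m$, and none otherwise. The nonzero eigenvalues of $\sigma$ are therefore
\begin{equation}
\sigma_l=\frac{d_N\,m!^2}{d_{m+l}(m-l)!\,(m+l)!}=\sigma_0\prod_{j=1}^l\frac{m-j+1}{m+j+d-1},\qquad 0\le l\le m,
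\end{equation}
with $\sigma_0=d_N/d_m\le2^{d-1}$.

Each factor in the product equals $(1-z)/(1+z)\le e^{-2z}$, with $z=(2j+d-2)/(N+d)$. Putting $u=(l+d/2)^2$, we have
\begin{equation}
\frac{\sigma_l}{\sigma_0}\le\exp\Big(-\frac{2l(l+d-1)}{N+d}\Big)\le\exp\Big(1+\frac{d^2/2-2u}{N+d}\Big).
\end{equation}
Also $d_m\ge m^{d-1}/(d-1)!$, and the arithmetic-geometric mean inequality gives $d_l^2\le u^{d-1}/(d-1)!^2$. Apply $z^{d-1}e^{-z}\le(d-1)!$ at $z=3u/(N+d)$. Since $N\ge100d$, we obtain
\begin{equation}
\frac{d_l^2\sigma_l^{3/2}}{d_N}\le\exp\Big(\frac32+\frac{3d^2}{4(N+d)}\Big)\Big(\frac{2\sqrt2\,(N+d)}{3N}\Big)^{d-1}
\le e^{1.5+0.0075d-0.048(d-1)}\le5e^{-d/25}.
\end{equation}
There are at most $N$ values of $l$, so $\tr\sigma^{3/2}/d_N\le5Ne^{-d/25}$. Equation (\ref{gain}) becomes $\Delta\ge(1-7N^{3/4}e^{-d/50})\Delta_0$.

Comparison with Eq.~(\ref{jointex}) gives the last result. {\it If $N$ is even and $50\ln N\le d\le N/100$, there is a unitary invariant ensemble such that, for every nonscalar $\Omega$,
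\begin{equation}
\frac{\Dsep}{\Dopt}\ge\big(1-7N^{-1/4}\big)\frac{N+d}{d+1}.
\label{sharp}
\end{equation}
Throughout this range the factor $1+N/d$ in Eq.~(\ref{upper}) is asymptotically exact as $N\to\infty$.} In particular, joint measurement can lower the error by a factor of order $N/\ln N$.

\section{Discussion and Concluding Remarks}
Hayashi, Horibe, and Hashimoto read the estimate (\ref{pure}) as an average of the observed data and one default copy of each eigenvalue of $\Omega$. Equation (\ref{linear}) gives each default value the weight $\alpha$, which is fixed by the mean purity. Section III shows that this picture is valid in exactly those cases where a separable measurement can be optimal.

For $N=1$ the condition (\ref{criterion}) always holds, which explains their one-qubit example. There $\av{n^2}=3/(2\alpha+1)$ for the Bloch vector, and Eq.~(\ref{linear}) reproduces their estimate. It also gives their error, with $1-\av{n^2}/3$ in place of the printed factor $1-\av{n^2}^2/3$.

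In classical statistics, conjugate priors are characterized by linear posterior means \cite{DY}. In the present problem linearity is not assumed. It follows from the demand that the optimal measurement be separable, through the commutation relations (\ref{cov}).

The optimal measurement shows where the gain comes from. Since $T_1=L(\Omega)$, it records the sample average. It also records $\lambda,T_2,\dots,T_{d-1}$, which carry further information about $\rho$ and do not disturb that average. For Wishart ensembles this information is irrelevant to the estimate.

Two questions remain open. We have not found the best constant in Eq.~(\ref{gap}). Also, the ensemble of Sec.~V depends on $N$ and needs $d$ to grow at least logarithmically, so the largest ratio $\Dsep/\Dopt$ in a fixed dimension is not determined.

\end{document}
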